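# Minimax Rates for Smoothing Splines in Functional Linear Regression with Errors-in-Variables of Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the discretized functional linear model with $n$ non-random curves, bounded in mean square and observed with error at $p$ equispaced points. The slope lies in a Sobolev ball, the errors have four moments, and the loss is the in-sample prediction error. For every $n$, $p$ and every upper envelope of the eigenvalues of the design, we determine the minimax risk up to constant factors. This is done for three error models: known covariance, independent errors with a common unknown variance, and errors with unknown unequal variances and dependence of bounded range. The curves need not be smooth. The rates are attained by smoothing splines with a spectral correction, which use bounds on the Sobolev norm, the error variance and the range of dependence, but not the envelope.

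**Key words** Functional Linear Model, Smoothing Splines, Errors-in-Variables, Total Least Squares, Minimax Rate, Heteroscedasticity.

## 1 Introduction

A functional covariate is recorded through finitely many inexact readings. The accuracy of the instrument is seldom known, it may change along the curve, and neighbouring errors may be dependent. Our purpose is to find what this costs in linear regression. We work with the model of Cardot, Crambes, Kneip and Sarda [3],
$$Y_i=\frac1p\sum_{j=1}^p\alpha(t_j)X_i(t_j)+\epsilon_i,\qquad W_i(t_j)=X_i(t_j)+\delta_{ij},\tag{1}$$
where $i=1,\dots,n$ and $t_j=(j-\frac12)/p$. Only the $Y_i$ and $W_i(t_j)$ are observed. The slope $\alpha$ has $m$ derivatives, and the $\delta_{ij}$ have variance at most $\sigma^2$. The curves are non-random; a random design is covered by conditioning. As in [3], the loss is the mean squared error on the $n$ regression values $\mathbb EY_i$.

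In [3] the errors are independent with a common variance. This variance is estimated from second differences and subtracted from the Gram matrix in a smoothing splines estimator with parameter $\rho$. Theorem 2 of [3], combined with the noise-free bound, gives a loss $O_P\big(\rho+(n\rho)^{-1}+\sigma^2/(np\rho^2)\big)$. The best value of this bound is of order $n^{-1/2}+(\sigma^2/(np))^{1/3}$.

Crambes, Kneip and Sarda [5] obtained the optimal noise-free rate $n^{-(2m+2q+1)/(2m+2q+2)}$, where $q$ measures the decay of the eigenvalues of the design. For Hölder curves on a dense grid and equal error variances, they also reduced the contribution of the errors to the order $(np\rho)^{-1}+n^{-1}$.

Recent work concerns random curves. Minimax rates for noisy discrete observations are given by Yan and Yao [19] for independent random grids with i.i.d. errors, and by Cai and Li [1] for a known trigonometric eigenbasis. Sphabmixay [17] reaches the noise-free rate on sufficiently fine regular grids. Dang, Patil and Rinaldo [6] treat prediction from noisy covariates with Gaussian designs and isotropic errors. Dependent errors are allowed in [4] and [9], under structural conditions on the curves. To our knowledge, the minimax risk in (1) was not known for arbitrary designs, nor for errors of unknown covariance.

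We determine this risk for every envelope of the eigenvalues (theorem 2). As an example, let the $j$-th eigenvalue be at most of order $j^{-2q-1}$ with $q>0$, and let $\sigma=1$. Suppose that errors at least $b$ grid steps apart are independent. Under the assumptions of section 2, the minimax risk is of order
$$\min\Big(\frac pn,\ n^{-\frac{2m+2q+1}{2m+2q+2}}\Big)+\sqrt{\frac b{np}}+\omega,$$
where

| Errors | $\omega$ |
|---|---|
| known covariance | $0$ |
| independent ($b=1$), common unknown variance | $p^{-(2q+1)}$ |
| unknown variances and correlations | $(b/p)^{(4q+1)/(2q+1)}$ |

For $b=1$, an upper bound of the order of the middle term is implicit in [5], under the conditions recalled above. We prove it for all grids and without smoothness, and we show that it is optimal. The last term does not decrease with $n$. It is the price of not being able to separate the errors from the curves, and it shows that unequal variances change the exponent even when the errors are independent.

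Section 2 gives a risk bound for each design and a general correction of the Gram matrix. Section 3 constructs the corrections and states the minimax theorem. Comments are collected in section 4 and proofs in section 5.

## 2 Estimation of $\alpha$ with a given correction

Let $m\ge1$, $p\ge m$ and $n\ge1$. Denote by $x_i,w_i,\eta_i,a\in\mathbb R^p$ the vectors with coordinates $X_i(t_j)$, $W_i(t_j)$, $\delta_{ij}$, $\alpha(t_j)$, each divided by $\sqrt p$. Then $Y_i=x_i^\top a+\epsilon_i$ and $w_i=x_i+\eta_i$. Put
$$\Gamma=\frac1n\sum_ix_ix_i^\top,\quad S=\frac1n\sum_iw_iw_i^\top,\quad D=\frac1n\sum_i\mathbb E\,\eta_i\eta_i^\top,\quad g=\frac1n\sum_iw_iY_i .$$
Let $\lambda=(\lambda_1\ge\dots\ge\lambda_p)$ be the eigenvalues of $\Gamma$. We write $\|v\|_M^2=v^\top Mv$, so that the loss is $\|\hat a-a\|_\Gamma^2$. The Euclidean and operator norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$ and the trace norm by $\|\cdot\|_*$.

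For $v\in\mathbb R^p$, let $s_v$ be the natural spline of order $2m$ with $s_v(t_j)=\sqrt p\,v_j$. Let $P$ be the projection on the discretized polynomials of degree less than $m$. The penalty matrix $A$ of [3, 5] is defined by
$$\|v\|_A^2=\|Pv\|^2+\int_0^1s_v^{(m)}(t)^2dt .$$
Our assumptions are the following.

**(H.1)** $\|a\|_A\le1$. This holds if $\frac1p\sum_j\alpha(t_j)^2+\int_0^1\alpha^{(m)}(t)^2dt\le1$.

**(H.2)** $\operatorname{Tr}\Gamma=\frac1{np}\sum_{i,j}X_i(t_j)^2\le1$.

**(H.3)** The variables $\epsilon_1,\dots,\epsilon_n$ and the vectors $\eta_1,\dots,\eta_n$ are centred and mutually independent. Moreover $\mathbb E\epsilon_i^2\le1$, $\mathbb E\delta_{ij}^2\le\sigma^2$ and $\mathbb E\delta_{ij}^4\le\kappa\sigma^4$, where $0<\sigma\le1$ and $\kappa\ge3$.

**(H.4)** For an integer $b\in[1,p]$ and each $i$, errors $\delta_{ij}$ whose indices $j$ differ pairwise by at least $b$ are mutually independent.

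The laws of the errors may depend on $i$ and $j$. We set
$$\nu=b\sigma^2/p,\qquad N=\lfloor p/b\rfloor,$$
so that $\nu\le b/p\le1/N$ and $b/p>1/(2N)$. The letters $c,C$ stand for positive constants depending only on $m$ and $\kappa$.

Given a symmetric estimator $\hat D$ of $D$, we take any measurable solution
$$\hat a\in\operatorname*{arg\,min}_{\|v\|_A\le1}\big\{v^\top(S-\hat D)v-2g^\top v\big\},\qquad\hat\alpha=s_{\hat a}.\tag{2}$$
Constrained corrected least squares goes back at least to [13]; see also [8]. Problem (2) is a trust region problem, whose global solution can be computed even if $S-\hat D$ is indefinite [14]. It satisfies $(S-\hat D+\hat\rho A)\hat a=g$ for some $\hat\rho\ge0$. It is thus a corrected smoothing spline as in [3], with a data-driven parameter.

We say that $\hat D$ has *resolution* $\omega\ge0$ if there is a random variable $\zeta\ge0$ with $\mathbb E\zeta^2\le C\nu/n$ such that
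$$|u^\top(\hat D-D)z|\le\zeta\,\|u\|\,\|z\|_A+C\omega\,\|u\|_A\|z\|_A\quad\text{for all }u,z\in\mathbb R^p.\tag{3}$$
When $D$ is known, $\hat D=D$ has resolution $0$. Finally, let
$$\Phi(\rho)=\frac1n\operatorname{Tr}\big[(\Gamma+\nu I)(\Gamma+\rho A)^{-1}\big].$$

**Theorem 1** *Assume (H.2)–(H.4), and let $\hat D$ have resolution $\omega$.*

*(a) Under (H.1),*
$$\mathbb E\|\hat a-a\|_\Gamma^2\le C\Big(\inf_{\rho>0}\{\rho+\Phi(\rho)\}+\omega\Big).$$

*(b) Let $a$ be arbitrary, $\rho>0$ and $\rho\ge C\omega$. With probability at least $1-C\Phi(\rho)/\rho$, the estimator $\hat a_\rho=(S-\hat D+\rho A)^{-1}g$ exists and $\|\hat a_\rho-a\|_\Gamma^2\le C\rho\,(1+\|a\|_A^2)$.*

Part (b) needs no bound on the Sobolev norm of $\alpha$, but $\rho$ has to be supplied.

## 3 Spectral corrections for an unknown error covariance

We distinguish three error models. In all of them $b$ and the bound $\sigma$ are given.

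- **(K)** The matrix $D$ is known.
- **(E)** $b=1$, and the $\delta_{ij}$ have a common unknown variance.
- **(U)** Nothing is known beyond (H.3) and (H.4).

In model (K) we take $\hat D=D$. In model (E) we follow the Total Least Squares principle of subtracting a smallest eigenvalue, but apply it to $S$ alone:
$$\hat D=\big(\lambda_{\min}(S)\wedge\nu\big)I.\tag{4}$$

For model (U), let $T(M)$ be the matrix obtained from a symmetric $M$ by replacing each eigenvalue $t$ by $t\wedge\nu$. With $\circ$ denoting the entrywise product, put
$$\hat D=H\circ T(S),\qquad H_{jk}=\frac{(2b-1-|j-k|)_+-(b-1-|j-k|)_+}{b}.\tag{5}$$
For $b=1$, we simply clip the eigenvalues of $S$ and keep the diagonal. This is one step, started at zero, of the soft-thresholding iteration for factor analysis in [12]; see also [20]. We need neither iteration nor incoherence of the eigenvectors. The trapezoidal weights are of the kind used in [2].

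For a sequence $\ell_1\ge\dots\ge\ell_p\ge0$, define
$$\omega_{\rm K}(\ell)=0,\qquad\omega_{\rm E}(\ell)=\ell_p\wedge\nu,\qquad\omega_{\rm U}(\ell)=\frac1N\sum_{j=1}^N(\ell_j\wedge\nu).$$

**Proposition 1** *Assume (H.2)–(H.4). In model (E), the correction (4) has resolution $\omega_{\rm E}(\lambda)$. In model (U), the correction (5) has resolution $\omega_{\rm U}(\lambda)$.*

Call $\ell$ an *envelope* if in addition $\sum_j\ell_j\le1$. For ${\rm M}\in\{{\rm K,E,U}\}$, let
$$\mathcal R_{\rm M}(\ell)=\inf_{\tilde a}\ \sup\ \mathbb E\|\tilde a-a\|_\Gamma^2 .$$
The supremum is over all slopes, designs and error laws of model (M) that satisfy (H.1)–(H.4) and $\lambda_j\le\ell_j$ for all $j$. The infimum is over all estimators, which may depend on $\ell$ and, in model (K), on $D$. Our main result is the following.

**Theorem 2** *For all $n\ge1$, $p\ge m$, $1\le b\le p$, $0<\sigma\le1$, every envelope $\ell$ and each of the three models (with $b=1$ in (E)),*
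$$\mathcal R_{\rm M}(\ell)\asymp\max_{1\le k\le p}\Big(\frac kn\wedge\frac{\ell_k}{k^{2m}}\Big)+\Big(\ell_1\wedge\sqrt{\frac\nu n}\Big)+\omega_{\rm M}(\ell),\tag{6}$$
*with constants depending only on $m$ and $\kappa$. The estimator (2), with the correction described above, attains this rate for all envelopes simultaneously.*

**Corollary 1** *(a) Let $\ell_j=c_qj^{-2q-1}$, where $q>0$ and $c_q^{-1}=\sum_{j\ge1}j^{-2q-1}$. With constants depending also on $q$,*
$$\mathcal R_{\rm M}(\ell)\asymp\Big(\frac pn\wedge n^{-\frac{2m+2q+1}{2m+2q+2}}\Big)+\sigma\sqrt{\frac b{np}}+\omega_{\rm M}(\ell),$$
$$\omega_{\rm E}(\ell)\asymp\frac{\sigma^2}p\wedge p^{-2q-1},\qquad\omega_{\rm U}(\ell)\asymp\nu\wedge\frac bp\,\nu^{\frac{2q}{2q+1}}.$$
*(b) If the design is restricted only by (H.2), the minimax risk in models (E) and (U) is of order*
$$\Big(\frac pn\wedge n^{-\frac{2m+1}{2m+2}}\Big)+\sigma\sqrt{\frac b{np}}+\frac{b\sigma^2}p .$$

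## 4 Some comments

(i) The bound of [3] has no term like $\omega_{\rm E}$. Its proof uses the accuracy of the second-difference variance estimator, which requires more than boundedness of the curves: for $X_i(t_j)=(-1)^j$, that estimator has bias $8/3$.

In general its bias is $\frac p{p-2}\sum_{j=2}^{p-1}v_j^\top\Gamma v_j\ge p\lambda_p$, where $v_j$ is the unit vector $(1,-2,1)/\sqrt6$ centred at $j$. So whenever this bias is $O(\sigma\sqrt{p/n})$, we have $\omega_{\rm E}(\lambda)=O(\sigma/\sqrt{np})$. Theorem 2 then replaces $n^{-1/2}+(\sigma^2/(np))^{1/3}$ by $n^{-(2m+1)/(2m+2)}+(\sigma^2/(np))^{1/2}$, and the bound holds in expectation.

(ii) Take $\sigma=1$ in corollary 1(a), and let $\gamma=(2m+2q+1)/(2m+2q+2)$. The minimax risk is $O(n^{-\gamma})$ if and only if $p/b\gtrsim n^\tau$, where
$$\tau_{\rm K}=2\gamma-1,\qquad\tau_{\rm E}=\max\Big(2\gamma-1,\frac\gamma{2q+1}\Big),\qquad\tau_{\rm U}=\max\Big(2\gamma-1,\frac{\gamma(2q+1)}{4q+1}\Big).$$

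(iii) On favourable designs theorem 1 gives more than (6). Suppose that $\Gamma$ has the eigenvectors of $A$, with an eigenvalue of order $j^{-2s}$, $s>1/2$, on the $j$-th one. For $\rho=J^{-2m-2s}$ and $J\ge1$ we have $\Phi(\rho)\lesssim(J+\nu J^{2s+1})/n$. The risk of the same estimator is therefore at most of order
$$n^{-\frac{2m+2s}{2m+2s+1}}+(\nu/n)^{\frac{2m+2s}{2m+4s+1}}+\omega_{\rm M}(\lambda).$$
The first two terms have the exponents found in [19] for random grids.

(iv) In [3] it was left open whether the correction improves the rate. The next result shows that it does.

**Proposition 2** *Let $p\ge2$, $b=1$, $\alpha\equiv1$ and $X_i\equiv\sigma/\sqrt p$, and let the $\delta_{ij}$ be i.i.d. $\mathcal N(0,\sigma^2)$. Assume (H.3) and $p\le cn$. For every non-random $\rho>0$, the uncorrected estimator $(S+\rho A)^{-1}g$ has risk at least $\sigma^2/(32p)$. The estimator (2), (4) has risk at most $C(n^{-1}+\sigma/\sqrt{np})$.*

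The ratio of the second bound to the first tends to zero when $n\sigma^2/p\to\infty$.

(v) Our results concern the discretized model and the in-sample loss. The lower bounds are over curves satisfying (H.2), which need not be uniformly bounded. If the responses follow the integral model, with quadrature errors $d_i$ of mean square $\bar d^{\,2}\le1$, then theorem 1(a) holds with the extra term $C\bar d^{\,2}$ (see section 5.2). We do not claim that this extra term is optimal.

## 5 Proof of the results

### 5.1 Preliminary bounds

Let $\mu_1\le\dots\le\mu_p$ be the eigenvalues of $A$. The matrix $A$ is the identity on discretized polynomials of degree less than $m$. By [18], as stated in [5, section 2], the $j$-th of its other eigenvalues lies between two constant multiples of $j^{2m}$, for all large $p$. The finitely many remaining values of $p$ only affect the constants. Hence
$$cj^{2m}\le\mu_j\le Cj^{2m},\qquad\operatorname{Tr}A^{-1}\le C,\qquad Ae=e\ \text{ for }e=p^{-1/2}(1,\dots,1)^\top.\tag{7}$$
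We also have
$$\|v\|\le\sqrt p\,\|v\|_\infty\le C\|v\|_A.\tag{8}$$
To see this, let $\pi$ be the Taylor polynomial of degree $m-1$ of $s_v$ at $0$, so that $\sup|s_v-\pi|\le\|v\|_A$. The vector $\tilde\pi=p^{-1/2}(\pi(t_j))_j$ equals $Pv-P(v-\tilde\pi)$, so $\|\tilde\pi\|\le2\|v\|_A$. The Gram matrices of $1,t,\dots,t^{m-1}$ on the grid are positive definite for $p\ge m$ and converge to the Hilbert matrix. Thus $\sup|\pi|\le C\|\tilde\pi\|$, which gives (8).

Split $\eta_i^\top v$ according to the residue of $j$ modulo $b$. Each part is a sum of independent variables. Since $\kappa\ge3$, the Minkowski and Cauchy–Schwarz inequalities give
$$\mathbb E(\eta_i^\top v)^2\le\nu\|v\|^2,\qquad\mathbb E(\eta_i^\top v)^4\le\kappa\nu^2\|v\|^4.\tag{9}$$
In particular $0\preceq D\preceq\nu I$. Also, $D_{jk}=0$ for $|j-k|\ge b$.

The matrix
$$\Delta_0=S-\Gamma-D=\frac1n\sum_i\big(x_i\eta_i^\top+\eta_ix_i^\top+\eta_i\eta_i^\top-\mathbb E\eta_i\eta_i^\top\big)$$
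is an average of independent centred terms. By (9), for non-random $u$ and $z$,
$$\mathbb E(u^\top\Delta_0z)^2\le\frac3n\Big(\nu\|u\|_\Gamma^2\|z\|^2+\nu\|u\|^2\|z\|_\Gamma^2+\kappa\nu^2\|u\|^2\|z\|^2\Big).\tag{10}$$
Using instead $\mathbb E\|\eta_i\|^2\le\sigma^2$, $\mathbb E\|\eta_i\|^4\le\kappa\sigma^4$ and (H.2), we get
$$\mathbb E\|\Delta_0\|_F^2\le\frac3n(2\sigma^2+\kappa\sigma^4)\le\frac{C\sigma^2}n.\tag{11}$$

Finally, we shall use the following fact [7, theorem II.13]. If $G$ is an $n\times k$ standard Gaussian matrix with $k\le n$, then with probability at least $1-2\exp(-t^2/2)$,
$$\text{all singular values of }G\text{ lie within }\sqrt k+t\text{ of }\sqrt n.\tag{12}$$

### 5.2 Proof of theorem 1

Fix $\rho>0$ and set $B=\Gamma+\rho A$, $\Delta=S-\hat D-\Gamma$ and
$$\xi=g-\Gamma a=\frac1n\sum_i(x_i\epsilon_i+\eta_iY_i).$$
The summands are independent and centred, and $\eta_i$ is independent of $Y_i$. By (8) and (H.2), $\frac1n\sum_i\mathbb EY_i^2\le1+C\|a\|_A^2$. Therefore (9) gives
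$$\mathbb E\|B^{-1/2}\xi\|^2\le C(1+\|a\|_A^2)\,\Phi(\rho).\tag{13}$$

Sum (10) over the columns $u$ of $B^{-1/2}$ and $z$ of $A^{-1/2}$. Since $\operatorname{Tr}A^{-1}\le C$, $\operatorname{Tr}(\Gamma A^{-1})\le C$ and $\nu\le1$, we obtain $\mathbb E\|B^{-1/2}\Delta_0A^{-1/2}\|_F^2\le C\Phi(\rho)$. Put
$$V=\|B^{-1/2}\Delta_0A^{-1/2}\|_F+\zeta\,(\operatorname{Tr}B^{-1})^{1/2}.$$
Then $\mathbb EV^2\le C\Phi(\rho)$. Now $\Delta=\Delta_0-(\hat D-D)$ and $\|u\|^2\le\operatorname{Tr}(B^{-1})\|u\|_B^2$. So (3) yields, with a constant $C_0$,
$$|u^\top\Delta z|\le V\|u\|_B\|z\|_A+C_0\omega\|u\|_A\|z\|_A\quad\text{for all }u,z.\tag{14}$$

(a) Let $u=\hat a-a$ and $z=\hat a+a$. Both have $A$-norm at most $2$. Comparing the criterion (2) at $\hat a$ and at $a$ gives
$$\|u\|_\Gamma^2\le2\xi^\top u-u^\top\Delta z\le2\big(\|B^{-1/2}\xi\|+V\big)\|u\|_B+4C_0\omega .$$
Using $2xy\le2x^2+y^2/2$ and $\|u\|_B^2\le\|u\|_\Gamma^2+4\rho$, we find
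$$\|u\|_\Gamma^2\le4\big(\|B^{-1/2}\xi\|+V\big)^2+4\rho+8C_0\omega .$$
Take expectations, and then the infimum over $\rho$.

In the situation of comment (v), $\xi$ contains the additional vector $\frac1n\sum_ix_id_i$. Its product with $u$ is at most $\bar d\,\|u\|_\Gamma$, and the rest of the argument is unchanged.

(b) Let $\rho\ge4C_0\omega$. By Markov's inequality, with probability at least $1-C\Phi(\rho)/\rho$,
$$V\le\sqrt\rho/4\quad\text{and}\quad\|B^{-1/2}\xi\|^2\le\rho(1+\|a\|_A^2).$$
On this event (14) gives $|u^\top\Delta z|\le\frac12\sqrt\rho\,\|u\|_B\|z\|_A$, so that $B+\Delta\succeq B/2$. The vector $u=\hat a_\rho-a$ solves $(B+\Delta)u=\xi-\rho Aa-\Delta a$. Multiplying by $u^\top$ gives
$$\tfrac12\|u\|_B\le\|B^{-1/2}\xi\|+\tfrac32\sqrt\rho\,\|a\|_A,$$
and the claim follows. ∎

### 5.3 Proof of proposition 1 in model (U)

The weights $H_{jk}$ belong to $[0,1]$ and equal $1$ for $|j-k|<b$. Hence $H\circ D=D$, and
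$$\hat D-D=H\circ R_1+H\circ R_2,\qquad R_1=T(S)-T(\Gamma+D),\quad R_2=T(\Gamma+D)-D .$$
For any matrix $R$ we have $u^\top(H\circ R)z=\operatorname{Tr}(L^\top R)$, where $L=\operatorname{diag}(u)H\operatorname{diag}(z)$.

The row sums of $H$ are at most $3b$. For an integer $k\ge0$, the matrix with entries $(k-|j-j'|)_+$ is positive semidefinite with trace $kp$. Indeed, it is the sum of $\mathbf 1_J\mathbf 1_J^\top$ over all integer intervals $J$ of length $k$, restricted to $\{1,\dots,p\}$. Thus $\|H\|\le3b$ and $\|H\|_*\le3p$. With (8), this gives
$$\|L\|_F\le C\sqrt{\tfrac bp}\,\|u\|\|z\|_A,\qquad\|L\|\le\frac CN\|u\|_A\|z\|_A,\qquad\|L\|_*\le C\|u\|_A\|z\|_A.\tag{15}$$

*The random part.* The map $T$ is the Frobenius projection on the closed convex set $\{M\preceq\nu I\}$. So $\|R_1\|_F\le\|\Delta_0\|_F$, and
$$|\operatorname{Tr}(L^\top R_1)|\le\zeta\|u\|\|z\|_A\quad\text{with}\quad\zeta=C\sqrt{b/p}\,\|\Delta_0\|_F .$$
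By (11), $\mathbb E\zeta^2\le C\nu/n$.

*The non-random part.* Both $T(\Gamma+D)$ and $D$ lie between $0$ and $\nu I$, so $\|R_2\|\le\nu$. Moreover $R_2=\Gamma-\Pi$, where $\Pi=(\Gamma+D-\nu I)_+\succeq0$. Since $D\preceq\nu I$, the $j$-th largest eigenvalue of $\Pi$ is at most $\lambda_j$.

From $-\Pi\preceq R_2\preceq\Gamma$, at most $j-1$ eigenvalues of $R_2$ exceed $\lambda_j$, and at most $j-1$ are below $-\lambda_j$. The singular values of $R_2$ therefore satisfy $s_{2j-1}(R_2)\le\lambda_j\wedge\nu$, whence
$$\sum_{j\le N}s_j(R_2)\le2N\omega_{\rm U}(\lambda).$$
By von Neumann's trace inequality and (15),
$$|\operatorname{Tr}(L^\top R_2)|\le\|L\|\sum_{j\le N}s_j(R_2)+\|L\|_*\,s_N(R_2)\le C\omega_{\rm U}(\lambda)\|u\|_A\|z\|_A .$$
This proves (3). ∎

### 5.4 Proof of proposition 1 in model (E)

We need to bound the smallest eigenvalue from below, under four moments and with an arbitrary shift. The second step of the following proof is Oliveira's smoothing argument [15].

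**Lemma 1** *Let $p\le n$. Let $Z$ be an $n\times p$ matrix of independent centred entries, with common variance $d\le1$ and fourth moments at most $\kappa$. For every non-random $n\times p$ matrix $M$,*
$$\mathbb E\Big[\Big(d-\lambda_{\min}\big(n^{-1}(M+Z)^\top(M+Z)\big)\Big)_+^2\Big]\le C\,\frac pn .$$

*Proof.* Let $Q$ be an $n\times p$ matrix with orthonormal columns whose span contains the columns of $M$. Projecting on the orthogonal complement of this span gives, for unit $v$,
$$\|(M+Z)v\|^2\ge\|Zv\|^2-\|Q^\top Z\|^2.$$
It suffices to prove that
$$\mathbb E\|Q^\top Z\|^4\le Cnp,\qquad\mathbb E\sup_{\|v\|=1}\big(d-n^{-1}\|Zv\|^2\big)_+^2\le Cp/n.\tag{16}$$

*Step 1.* Put $t=(n/p)^{1/4}$. Write $Z=Z'+Z''$, where $Z'_{ij}$ is $Z_{ij}\mathbf 1\{|Z_{ij}|\le t\}$ minus its mean. Hoeffding's inequality and a $\frac14$-net of the unit sphere with at most $9^p$ points give
$$\mathbb P(\|Q^\top Z'\|>2tx)\le2\cdot81^p\exp(-x^2/2).$$
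Hence $\mathbb E\|Q^\top Z'\|^4\le Ct^4p^2=Cnp$.

The entries of $Z''$ are independent and centred, with variances at most $\kappa/t^2$ and fourth moments at most $16\kappa$. Latała's theorem [10] states that
$$\mathbb E\|Z''\|\le C\Big[\max_i\Big(\sum_j\mathbb EZ_{ij}''^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EZ_{ij}''^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EZ_{ij}''^4\Big)^{1/4}\Big].$$
Since $\sqrt n/t=(np)^{1/4}$, the right side is at most $C(np)^{1/4}$. The Hoffmann-Jørgensen inequality for sums of independent centred vectors [11, theorem 6.20] then gives
$$\mathbb E\|Z''\|^4\le C\Big[(\mathbb E\|Z''\|)^4+\mathbb E\max_{i,j}Z_{ij}''^4\Big]\le Cnp .$$
This proves the first bound in (16).

*Step 2.* Let $s=\sqrt{p/n}$ and, for $\theta\in\mathbb R^p$,
$$F(\theta)=-s\|Z\theta\|^2+nsd\|\theta\|^2-\tfrac12n\kappa s^2\|\theta\|^4 .$$
The coordinates of $Z\theta$ are independent, with variance $d\|\theta\|^2$ and fourth moment at most $\kappa\|\theta\|^4$. From $\exp(-x)\le1-x+x^2/2$ for $x\ge0$, we get $\mathbb E\exp F(\theta)\le1$.

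Let $\pi_v=\mathcal N(v,I/p)$ and $U=\int\exp F\,d\pi_0$. Then $\mathbb EU\le1$, and so $\mathbb E(\log U)_+^2\le2$. For unit $v$, the Kullback divergence of $\pi_v$ from $\pi_0$ is $p/2$. Jensen's inequality gives $\int F\,d\pi_v\le p/2+\log U$, for all unit $v$ at once.

Under $\pi_v$, the means of $\|Z\theta\|^2$, $\|\theta\|^2$ and $\|\theta\|^4$ are $\|Zv\|^2+\|Z\|_F^2/p$, $2$ and $4+6/p\le10$. Dividing by $ns=\sqrt{np}$, we obtain
$$d-\frac{\|Zv\|^2}n\le\Big(\frac{\|Z\|_F^2}{np}-d\Big)+\Big(5\kappa+\frac12\Big)\sqrt{\frac pn}+\frac{(\log U)_+}{\sqrt{np}} .$$
The first term on the right is centred, with variance at most $\kappa/(np)$. The second bound in (16) follows. ∎

We return to the proposition. Here $D=d_0I$ with $d_0\le\nu=\sigma^2/p$, and $\hat D=\hat d_0I$ with $\hat d_0=\lambda_{\min}(S)\wedge\nu$. By (8), it is enough to show that $|\hat d_0-d_0|\le\omega_{\rm E}(\lambda)+\zeta'$ with $\mathbb E\zeta'^2\le C\nu/n$.

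If $p>n$, take $\zeta'=\nu$, since $\nu^2\le\nu/n$.

If $p\le n$, apply lemma 1 to $Z=(\delta_{ij}/\sigma)$ and $M=(X_i(t_j)/\sigma)$. It gives
$$\mathbb E(d_0-\hat d_0)_+^2\le C\nu^2p/n\le C\nu/n.$$
For the other direction, let $v$ be a unit eigenvector of $\Gamma$ for $\lambda_p$. Then $\lambda_{\min}(S)\le\lambda_p+d_0+v^\top\Delta_0v$, so that
$$\hat d_0-d_0\le(\lambda_p\wedge\nu)+|v^\top\Delta_0v|.$$
By (10), $\mathbb E(v^\top\Delta_0v)^2\le C\nu/n$. We take $\zeta'=(d_0-\hat d_0)_++|v^\top\Delta_0v|$. ∎

### 5.5 Proof of theorem 2: upper bound

Let $r$ denote the first term in (6). By (8), $\|\hat a-a\|_\Gamma^2\le C\ell_1$. This suffices if $\ell_1\le\sqrt{\nu/n}$. It also suffices if $\ell_1\le1/n$, for then $r\ge\ell_1$.

In the remaining case $r\ge1/n$. Put $k=\lfloor nr\rfloor\ge1$ and $\rho=r+\sqrt{\nu/n}$. By (7),
$$\frac\nu n\operatorname{Tr}(\Gamma+\rho A)^{-1}\le\frac{C\nu}{n\rho}\le C\sqrt{\frac\nu n}.$$
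Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $A^{-1/2}\Gamma A^{-1/2}$. Then
$$\operatorname{Tr}\big[\Gamma(\Gamma+\rho A)^{-1}\big]=\sum_j\frac{\gamma_j}{\gamma_j+\rho}.$$
If $k\ge p$, this is at most $k$. If $k<p$, the inequality $(k+1)/n>r$ forces $\ell_{k+1}\le r(k+1)^{2m}$. Weyl's inequality for products gives $\gamma_{k+j}\le\ell_{k+1}/\mu_j$. Hence
$$\sum_j\frac{\gamma_j}{\gamma_j+\rho}\le2k+\frac{\ell_{k+1}}\rho\sum_{j>k}\frac1{\mu_j}\le2k+C(k+1)^{2m}k^{1-2m}\le Cnr .$$
Thus $\rho+\Phi(\rho)\le C(r+\sqrt{\nu/n})$. Since $\omega_{\rm M}(\lambda)\le\omega_{\rm M}(\ell)$, theorem 1(a) and proposition 1 give the upper bound. ∎

### 5.6 Proof of theorem 2: lower bound

We may assume $\ell_1>0$, and we treat the three terms separately. The first two constructions each use a single error law, admissible in all three models, so knowledge of $D$ does not help. Every $a\in\mathbb R^p$ is the discretization of a slope, namely $s_a$.

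*First term.* The maximum defining $r$ is attained at some $k\le n\wedge p$, because for $k\ge n$ the expression equals $\ell_kk^{-2m}$, which is nonincreasing.

Let $\phi_j$ be orthonormal eigenvectors of $A$ for the $\mu_j$. Take $\delta_{ij}=0$ and $\epsilon_i\sim\mathcal N(0,1)$. Let $x_i=\sqrt{n\ell_k}\,\phi_i$ for $i\le k$ and $x_i=0$ otherwise. Then $\Gamma=\ell_k\sum_{j\le k}\phi_j\phi_j^\top$ respects the envelope. Consider the slopes
$$a=\beta\sum_{j\le k}s_j\phi_j,\qquad s_j=\pm1,\qquad\beta^2=\frac1{n\ell_k}\wedge\frac1{k\mu_k},$$
which satisfy (H.1).

Give the signs the uniform prior. The sign $s_j$ affects only $Y_j$, which is normal with variance $1$ and mean at most $1$ in absolute value. Any guess of $s_j$ is therefore wrong with probability at least $\mathbb P(\mathcal N(0,1)>1)$. The Bayes risk is at least $ck\ell_k\beta^2$, which is at least $cr$ by (7).

*Second term.* Choose $N$ disjoint blocks of $b$ consecutive indices. Let $\psi_1,\dots,\psi_N$ be their indicator vectors divided by $\sqrt b$, and let $\psi=N^{-1/2}\sum_k\psi_k$. Take
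$$\epsilon_i\sim\mathcal N(0,1),\qquad\eta_i\sim\mathcal N\Big(0,\ \nu\sum_k\psi_k\psi_k^\top\Big).$$
The errors $\delta_{ij}$ are then $\mathcal N(0,\sigma^2)$ and constant on each block, independent between blocks, and zero elsewhere. So (H.3) and (H.4) hold, and for $b=1$ the errors are i.i.d.

Put $\theta=\ell_1\wedge\frac18\sqrt{\nu/n}$ and $x_i=s_i\sqrt\theta\,\psi$, with independent uniform signs $s_i$. Whatever the signs, $\Gamma=\theta\psi\psi^\top$. We compare $a=e$ with $a=-e$. Since $(\psi^\top e)^2=Nb/p\in[\frac12,1]$, their squared $\Gamma$-distance is at least $2\theta$.

The component of $w_i$ orthogonal to $\psi$ is independent of $(\psi^\top w_i,Y_i)$ and has the same law under both hypotheses. Let $f=\sqrt{\theta/\nu}$ and $h=\sqrt\theta\,\psi^\top e$. After averaging over $s_i$, the pair $(\psi^\top w_i/\sqrt\nu,\,Y_i)$ has law $P_\pm$ given by
$$dP_\pm(x,y)=\big(1\pm\tanh(fx)\tanh(hy)\big)\,d\bar P(x,y).$$
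Here $\bar P$ is the product of $\frac12\mathcal N(f,1)+\frac12\mathcal N(-f,1)$ and $\frac12\mathcal N(h,1)+\frac12\mathcal N(-h,1)$.

We have $\int\tanh^2(fx)\,d\bar P\le1\wedge f^2(1+f^2)\le2f^2$, and likewise for $h$. Also $(\sqrt{1+t}-\sqrt{1-t})^2\le2t^2$ for $|t|\le1$. Therefore
$$\int\big(\sqrt{dP_+}-\sqrt{dP_-}\big)^2\le8f^2h^2\le\frac{8\theta^2}\nu\le\frac1{8n}.$$
The laws of the two samples are thus at total variation distance at most $\frac12$. Le Cam's two-point argument gives $\mathcal R_{\rm M}(\ell)\ge\theta/8$.

*Third term.* Let ${\rm M}\in\{{\rm E,U}\}$. If $n<100N$, then $\nu\le1/N<100/n$, and so
$$\omega_{\rm M}(\ell)\le\ell_1\wedge\nu\le10\big(\ell_1\wedge\sqrt{\nu/n}\big).$$
The previous bound then suffices. Assume now that $n\ge100N$. We use the non-identifiability of the Gaussian errors-in-variables model [16], in $N$ directions at once.

For $k\le N$, set $\theta_k=\frac15(\ell_k\wedge\nu)$ in model (U) and $\theta_k=\frac15(\ell_p\wedge\nu)$ in model (E). Let
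$$\Lambda=\sum_k\theta_k\psi_k\psi_k^\top,\qquad\chi=e^\top\Lambda e=\frac bp\sum_k\theta_k .$$
Then $\omega_{\rm M}(\ell)/10\le\chi\le\frac15$. Under hypothesis $h\in\{1,2\}$, take $a=e/h$ and draw independently
$$x_i\sim\mathcal N(0,h\Lambda),\qquad\eta_i\sim\mathcal N\big(0,(2-h)\Lambda\big),\qquad\epsilon_i\sim\mathcal N(0,1-\chi/h).$$
Assumptions (H.1), (H.3) and (H.4) hold, and in model (E) the $\delta_{ij}$ are i.i.d. Under both hypotheses, $(w_i,Y_i)$ is centred Gaussian with
$$\operatorname{Cov}(w_i)=2\Lambda,\qquad\operatorname{Cov}(w_i,Y_i)=\Lambda e,\qquad\operatorname{Var}(Y_i)=1 .$$
The observations therefore have the same law. Since $\|e-e/2\|_\Lambda^2=\chi/4$, for any estimator $\tilde a$ there is an $h$ such that
$$\mathbb P_h\big(\|\tilde a-e/h\|_\Lambda^2\ge\chi/16\big)\ge\tfrac12 .$$

By (12) with $k=N$ and $t=0.4\sqrt n\ge4$, the event $\Omega=\{\frac14\Lambda\preceq\Gamma\preceq\frac92\Lambda\}$ has probability at least $\frac34$. On $\Omega$ the design respects the envelope, because $\frac92\theta_k\le\ell_k$. Conditioning on the design, we see that the maximal risk of $\tilde a$ over the class is at least
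$$\mathbb E_h\big[\|\tilde a-e/h\|_\Gamma^2\,\mathbf 1_\Omega\big]\ge\frac14\cdot\frac\chi{16}\cdot\frac14\ge c\,\omega_{\rm M}(\ell).$$
The largest of the three terms in (6) is at least one third of their sum, which completes the proof. ∎

### 5.7 Proof of corollary 1

For $q\ge0$,
$$\max_{k\le p}\Big(\frac kn\wedge k^{-2m-2q-1}\Big)\asymp\frac pn\wedge n^{-\frac{2m+2q+1}{2m+2q+2}}.$$
For (a), let $J=\nu^{-1/(2q+1)}\ge1$. Since $q>0$, we have $\sum_{j\le N}(\ell_j\wedge\nu)\asymp\nu\,(N\wedge J)$, and (6) gives the result.

For the upper bound in (b), apply theorem 2 with $\ell=\lambda$, and use $\lambda_j\le1/j$ and $\omega_{\rm M}(\lambda)\le\nu$. For the lower bound, use the envelopes $\ell_j=k^{-1}\mathbf 1\{j\le k\}$. Maximizing over $k$ gives the first term, $k=1$ gives the second, and $k=N$ gives the third. ∎

### 5.8 Proof of proposition 2

Here $a=e$, $x_i=\sqrt\nu\,e$ and $\Gamma=\nu ee^\top$. The upper bound is theorem 2 with $\ell=(\nu,0,\dots,0)$.

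For the lower bound, write $w_i=\sqrt\nu\,(e+z_i)$ with standard Gaussian vectors $z_i$, and let $\bar z$ be their mean. If $p/n$ is small enough, then by (12) and Markov's inequality, with probability at least $\frac12$,
$$\|\bar z\|\le\tfrac1{20},\qquad\Big\|\frac1n\sum_iz_iz_i^\top-I\Big\|\le\tfrac1{20}.$$
Put $M=I+ee^\top+\rho A/\nu\succeq I$ and $\hat M=(S+\rho A)/\nu$. On the above event $\|\hat M-M\|\le\frac3{20}$, so $\|\hat M^{-1}\|\le\frac{20}{17}$ and $\|\hat M^{-1}-M^{-1}\|\le\frac3{17}$. By (7), $e^\top M^{-1}e=(2+\rho/\nu)^{-1}\le\frac12$.

Since $\mathbb E(g\mid w_1,\dots,w_n)=\nu(e+\bar z)$, the estimator $\tilde a=(S+\rho A)^{-1}g$ satisfies, on this event,
$$\mathbb E(e^\top\tilde a\mid w_1,\dots,w_n)=e^\top\hat M^{-1}(e+\bar z)\le\tfrac12+\tfrac4{17}<\tfrac34 .$$
Its loss is $\nu(e^\top\tilde a-1)^2$. By Jensen's inequality, its risk is at least $\frac12\cdot\frac\nu{16}=\sigma^2/(32p)$. ∎
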